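# Square-Root Regret Requires Geometric Discounting: Minimax Rates for Reinforcement Learning with Replanning

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent in a continuing environment often recomputes its plan at every step and executes only the first action. We ask how its regret depends on the weights $d_0,d_1,\dots$ that it puts on future rewards, in a tabular Markov decision process without resets. For geometric weights, the minimax regret is known to grow as $\sqrt T$. We show that every other nonincreasing summable sequence with $d_2>0$ forces regret $\Omega(T^{2/3})$, even when only the executed actions are graded. We also determine the minimax dependence on $T$ for every such sequence, up to logarithmic factors. For receding-horizon and quasi-hyperbolic weights, our bounds match in all parameters once $T$ is large. The upper bounds come from an optimistic algorithm that occasionally commits to an old plan.

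## 1 Introduction

In reinforcement learning (RL) over an infinite horizon, an agent must weigh later rewards against earlier ones. The theory almost always uses geometric weights $\gamma^k$. For a Markov decision process (MDP) with $S$ states and $A$ actions, the minimax regret over $T$ steps is then of order $\sqrt{SAT/(1-\gamma)^3}$, up to logarithms (He et al., 2021; Ji and Li, 2023).

Other weights are common. A receding-horizon controller maximizes the sum of the next $H$ rewards, takes one step, and plans again. Models of human choice use quasi-hyperbolic or power-law weights. One might expect these choices to change only the effective horizon in the regret bound. We show that they change the exponent of $T$.

### 1.1 Regret of the Current Policy

He et al. (2021) compare the optimal value at the current state with the return that the algorithm goes on to collect. Ji and Li (2023) compare it with the value of the policy that the algorithm currently holds, although that policy may be replaced one step later.

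For geometric weights, the two definitions give the same minimax rate. For other weights, the first can grow linearly even when the MDP is known (Remark 1). The second is zero for an agent that knows the MDP, whatever the weights. It therefore isolates the cost of learning and lets us compare different ways of discounting.

### 1.2 Discounting and Exploration

An optimistic algorithm may choose a bad plan, but carrying out that plan produces the data that correct it. Under replanning, this argument needs the rest of today's plan to remain attractive tomorrow. That property is called time consistency, and it singles out geometric weights (Strotz, 1955).

Without it, today's best action can depend on an experiment that the agent plans for tomorrow and then declines to run. Learning the outcome requires an action that is already known to be suboptimal.

### 1.3 Summary of Contributions

This leads to the following question.

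> *Which discount sequences admit $\sqrt T$ regret under replanning, and what is the minimax regret for the others?*

**Theorem (informal).** *Apart from a degenerate case that reduces to a bandit, only geometric discounting admits $\widetilde O(\sqrt T)$ regret. For every other sequence, with tails $\Gamma_k=\sum_{j\ge k}d_j$, the minimax regret grows as*
$$\max_{k\ge1}\ \min\big\{T\Gamma_k,\ (k\Gamma_k^2)^{1/3}T^{2/3}\big\},$$
*up to logarithms and factors independent of $T$.*

| Weights $d_k$ | Minimax regret | Reference |
|---|---|---|
| $\gamma^k$, with $H=\frac1{1-\gamma}$ | $\sqrt{SAH^3T}$ | He et al.; Ji and Li |
| $\mathbf 1\{k<H\}$ | $\sqrt{SAH^3T}+H(SA)^{1/3}T^{2/3}$ | Theorems 2, 3 |
| $\beta\gamma^k$ for $k\ge1$, with $H\asymp\frac1{1-\gamma}$ | $\sqrt{SAH^3T}+H((1-\beta)SA)^{1/3}T^{2/3}$ | Theorems 2, 3 |
| non-geometric, $\sum_k\Gamma_k^2<\infty$ | $(SA)^{1/3}T^{2/3}$ | Theorem 1 |
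| $\asymp k^{-a}$, $a>1$ | $T^{\max\{2/3,\,1/a\}}$ | Theorem 1 |

*Table 1: Rates for large $T$, without logarithms. Constants depend on $d$ in the last two rows, and also on $S,A$ in the last row.*

### 1.4 Related work

**Regret under geometric discounting.** Liu and Su (2020) and He et al. (2021) studied regret in discounted MDPs, and Ji and Li (2023) attained the optimal rate with a model-free method. Zamir et al. (2026) proved optimal variance-dependent bounds. All of these results use geometric weights.

**General discounting.** Lattimore and Hutter (2014) characterized time-consistent discounting for general agents. Kleinberg and Oren (2014) studied present-biased replanning in known graphs, and Fedus et al. (2019) studied hyperbolic discounting in deep RL. The closest regret analysis is that of Mandal et al. (2023), where general weights arise from random episode lengths. There each plan is followed until its episode ends, so the obstacle in Section 1.2 is absent. We know of no earlier minimax rates for non-geometric weights under replanning.

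**Costly information.** The exponent $2/3$ is familiar from partial monitoring, where it appears when information must be bought with suboptimal actions (Bartók et al., 2014). Our lower bounds use that mechanism. Here feedback is complete, and the discount sequence alone creates the cost.

**Techniques.** We use the doubling epochs and a variant of the two-state hard instance of Jaksch et al. (2010). We also use a total-variance argument as in Azar et al. (2017), and the monotone-bonus idea of Zhang et al. (2021). Randomly timed bursts of exploration appear in Lattimore and Hutter (2011).

## 2 Problem Formulation

### 2.1 MDPs with a General Discount Sequence

An MDP has $S$ states, $A$ actions, known rewards $r(s,a)\in[0,1]$, and unknown transition vectors $P_{s,a}$. A *discount sequence* satisfies
$$1=d_0\ge d_1\ge\cdots\ge0,\qquad d_2>0,\qquad H:=\sum_kd_k<\infty .$$
We write $\Gamma_k=\sum_{j\ge k}d_j$. We exclude $d_2=0$ because then only the first transition matters, and the problem is a contextual bandit.

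A *plan* $\pi=(\pi^0,\pi^1,\dots)$ is a sequence of possibly randomized maps from states to actions. The index $k$ is the *lag*. If $(\tilde s_k,\tilde a_k)$ is the trajectory of $\pi$ from $s$, then
$$V^\pi(s)=\mathbb E\sum_{k\ge0}d_k\,r(\tilde s_k,\tilde a_k).$$
Let $V_k^\star\in[0,\Gamma_k]^S$ be the optimal value for the shifted weights $(d_k,d_{k+1},\dots)$, and let $V^\star=V_0^\star$. The *gap at lag $k$* is
$$\Delta_k(s,a)=V_k^\star(s)-d_kr(s,a)-P_{s,a}V_{k+1}^\star .$$
Dynamic programming gives $\min_a\Delta_k(s,a)=0$. Telescoping gives
$$V^\star(s)-V^\pi(s)=\mathbb E\sum_{k\ge0}\Delta_k(\tilde s_k,\tilde a_k).\tag{1}$$
This identity also holds for history-dependent strategies.

### 2.2 Problem: Regret Minimization

At step $t$, the learner observes $s_t$, announces a plan $\pi_t$, plays $a_t\sim\pi_t^0(s_t)$, and moves to $s_{t+1}\sim P_{s_t,a_t}$. There are no resets. Define
$$\mathrm{Regret}(T)=\sum_{t=1}^T\big(V^\star(s_t)-V^{\pi_t}(s_t)\big),\qquad \mathrm{Regret}_{\rm act}(T)=\sum_{t=1}^T\Delta_0(s_t,a_t).$$
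For geometric weights and stationary plans, the first quantity is the regret of Ji and Li (2023). The second, the *action regret*, grades only what is executed.

Let $R^\star(T)$ and $R^\star_{\rm act}(T)$ be their minimax expectations over MDPs and initial states, for learners that know $d$ and $T$. By (1), $R^\star_{\rm act}\le R^\star$.

**Remark 1.** Suppose that $V^{\pi_t}(s_t)$ is replaced by the learner's actual expected return from step $t$. For every non-geometric $d$, the resulting regret is linear on the MDP of Appendix B.1, even if that MDP is known. In each round, quitting has a constant gap at lag 1 and probing has a constant gap at lag 0. By (1), one of two consecutive steps pays.

**Notation.** The symbol $\lesssim$ hides absolute constants, and $\lesssim_d$ hides constants depending on $d$. The symbol $\widetilde O$ also hides logarithms of the displayed size parameters. We write $\mathrm{Var}_{s,a}$ for variance under $P_{s,a}$, and drop the subscript when the pair is clear.

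## 3 Algorithm

### 3.1 Review: Optimistic planning with doubling epochs

Fix a depth $m\ge1$ with $\Gamma_{m-1}>0$, and put $\iota=\log(2SA(T+m))$. An *epoch* ends at each step that brings the visit count of a pair to one of $1,2,4,\dots$.

At the start of an epoch, let $n(s,a)$ be the larger of $1$ and the visit count. Let $\widehat P$ be the empirical kernel, chosen arbitrarily at unvisited pairs. For $f\in[0,\Gamma_k]^S$, define
$$b_k(s,a,f)=\inf_{0<\lambda\le1/\Gamma_k}\Big\{\frac\lambda2\widehat{\mathrm{Var}}_{s,a}(f)+\frac{c_b\iota}{\lambda\, n(s,a)}\Big\},$$
where $c_b$ is a large absolute constant. Starting from $\overline V_m\equiv\Gamma_m$, compute
$$\overline Q_k(s,a)=\min\big\{\Gamma_k,\ d_kr(s,a)+\widehat P_{s,a}\overline V_{k+1}+b_k(s,a,\overline V_{k+1})\big\},\qquad \overline V_k(s)=\max_a\overline Q_k(s,a).$$
The *optimistic plan* $\hat\pi$ is greedy for $\overline Q_k$ at lags $k<m$ and arbitrary afterwards. It stays fixed during the epoch.

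### 3.2 Random commitments

A *commitment* executes $\hat\pi^0,\hat\pi^1,\dots$ in order, without replanning. The algorithm takes a probability $p$ and weights $1=w_0\ge\dots\ge w_{m-1}>0$, with $w_m=0$. In *interruptible* mode every step is eligible, and we require $p\le1/(2m)$. In *uninterrupted* mode, a step is eligible only if no earlier commitment is still running.

**Algorithm 1.** For $t=1,2,\dots$:

1. If the step is eligible, then with probability $p$ start a commitment of age $0$, replacing any current one. Draw its length $L$ independently, with $\mathbb P(L>k)=w_k$.
2. If a commitment of age $k$ is running, play $a_t=\hat\pi^k(s_t)$. Announce the plan "play $a_t$, then run $\hat\pi$ from its beginning."
3. Otherwise, announce $\hat\pi$ and play $\hat\pi^0(s_t)$.
4. Update the counts. End the commitment if it has lasted $L$ steps. If the epoch ends, end any commitment and recompute $\hat\pi$.

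## 4 Main Results

For $\nu\ge1$, define
$$\Psi_\nu(T)=\max_{k\ge1}\min\big\{T\Gamma_k,\ (\nu k\Gamma_k^2T^2)^{1/3}\big\}.$$

**Theorem 1.** *Let $d$ be a non-geometric discount sequence. There is $S_0(d)$ such that the following hold for $S\ge S_0(d)$, $A\ge3$ and $T\ge2$.*

*(i) $R^\star_{\rm act}(T)\gtrsim_d\min\{T,\ (SA)^{1/3}T^{2/3}\}$.*

*(ii) $\Psi_{SA}(T)/\log T\ \lesssim_d\ R^\star(T)\ \lesssim_d\ \Psi_{S^2A}(T)\log^3(SAT)$.*

*(iii) If $\sum_k\Gamma_k^2<\infty$, then $R^\star(T)\lesssim_d(SA)^{1/3}T^{2/3}\log^2(SAT)$ for all $T\ge T_0(d,S,A)$.*

Since $\Psi_{S^2A}\le S^{1/3}\Psi_{SA}$, part (ii) determines the dependence on $T$ for every $d$, up to logarithms.

To make the dependence on $d$ explicit, define
$$\kappa=\min_{0\le\gamma\le1}\sum_{k\ge0}|d_{k+1}-\gamma d_k|,\qquad \bar H=\sup_{k:\,d_k>0}\frac{\Gamma_k}{d_k}.$$
Then $\bar H\ge H$ and $\kappa\le1$, and $\kappa=0$ exactly for geometric sequences.

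**Theorem 2.** *If $\bar H<\infty$, then Algorithm 1 with suitable parameters has expected regret*
$$\widetilde O\Big(\sqrt{SA\bar H^3T}+\bar H(\kappa SA)^{1/3}T^{2/3}+\bar HS\sqrt{\kappa AT}+S^2A\bar H^2\Big).$$
*The first two terms dominate when $T\ge S^3A(S+\bar H)$.*

For the receding horizon $d_k=\mathbf 1\{k<H\}$, we have $\bar H=H$. For quasi-hyperbolic weights, $d_k=\beta\gamma^k$ for $k\ge1$, we have $\bar H=1/(1-\gamma)$ and $\kappa\le1-\beta$. The next theorem matches the leading terms in both cases.

**Theorem 3.** *Let $S\ge2$, $A\ge3$, $\bar H\ge8$ and $T\ge SA\bar H$.*

*(i) For the receding horizon, $R^\star(T)\gtrsim\sqrt{SAH^3T}+H(SA)^{1/3}T^{2/3}$.*

*(ii) For quasi-hyperbolic weights with $\frac12\le\beta\le1$,*
$$R^\star(T)\gtrsim\sqrt{SA\bar H^3T}+\bar H((1-\beta)SA)^{1/3}T^{2/3}.$$

*(iii) For the receding horizon with $S\ge2H$ and $T\ge SAH^6$, we have $R^\star_{\rm act}(T)\gtrsim H(SA)^{1/3}T^{2/3}$.*

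**When a small bias matters.** The two quasi-hyperbolic terms cross at $T\asymp SA\bar H^3/(1-\beta)^2$. Any fixed present bias therefore ends the square-root regime eventually.

**Known mistakes are necessary.** Appendix B.1 gives a constant $g=g(d)>0$ with the following property. A learner that, in every MDP, plays actions with $\Delta_0\ge g$ at most $N$ times in expectation has worst-case action regret $\gtrsim_dT\min\{1,\sqrt{SA/N}\}$. Abandoning clearly suboptimal actions after polylogarithmically many tries thus causes nearly linear regret.

## 5 Analysis Overview

### 5.1 Additional notation

Let $\hat\pi_t$ be the optimistic plan at step $t$, and put
$$\varepsilon_t=V^\star(s_t)-V^{\hat\pi_t}(s_t).$$
The *charge* of a step that plays $(s,a)$ is $1/n(s,a)$, plus $1$ if the step ends an epoch.

Imagine running $\hat\pi_t$ from $s_t$ until the epoch ends or $m$ steps have passed. Let $\sigma$ be the number of steps in this rollout, and let $\xi_k$ be the charge of its step $k$. Conditionally on the history at $t$, define
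$$W_t=\mathbb E\sum_{k<\sigma}w_k\xi_k .$$
Finally, let $c_0=1$ and $c_j=1/w_j-1/w_{j-1}$ for $1\le j<m$, and put
$$B_1=\sum_{j<m}c_j\Gamma_j,\qquad B_2=\sum_{j<m}c_j\Gamma_j^2 .$$

### 5.2 Proof overview

The first lemma says that the optimistic plan is good unless following it would be informative.

**Lemma 1.** *With probability at least $1-1/T$, for all $t\le T$,*
$$\varepsilon_t\lesssim\Gamma_m+\sqrt{\iota B_2W_t}+\iota SB_1W_t .$$

Commitments collect about a fraction $p$ of this information, and the total charge is bounded. This gives the next lemma.

**Lemma 2.** *In either mode,*
$$\mathbb E\sum_{t\le T\ \mathrm{eligible}}\varepsilon_t\ \lesssim\ \mathcal E:=T\Gamma_m+\iota\sqrt{SAB_2T/p}+\iota^2S^2AB_1/p .$$

A commitment is graded at every step as though the agent had just replanned. Its cost therefore involves $\Delta_0$ along the whole trajectory, whereas (1) involves $\Delta_k$. The two are related through $\kappa$.

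**Lemma 3.** *For every plan $\pi$ and state $s$,*
$$\mathbb E\sum_kd_k\Delta_0(\tilde s_k,\tilde a_k)\le V^\star(s)-V^\pi(s)+2\kappa H .$$
*If $\pi'$ plays $a$ and then runs $\pi$ from its beginning, then*
$$V^\star(s)-V^{\pi'}(s)\le\Delta_0(s,a)+P_{s,a}(V^\star-V^\pi)+2\kappa .$$

The lower bounds use one testing problem. A base MDP has $M$ disjoint groups of $K$ state-action pairs, called *probes*. Draw $\theta$ uniformly from $[K]^M$. In group $i$, change the transition law of probe $\theta_i$, which we call *special*. Suppose that each change satisfies $\mathrm{KL}(\text{base}\,\|\,\text{changed})\le\chi$. Let $N$ be the number of probes played in $T$ steps.

**Lemma 4.** *Suppose that $\mathbb EN\le MK/(256\chi)$. Let $G_i\subseteq[K]$, with $|G_i|\le K/2$, be computed from the learner's history and independent randomness. Then*
$$\frac1M\sum_{i=1}^M\mathbb P(\theta_i\notin G_i)\ge\frac14 .$$

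We construct MDPs in which probes are costly at lag $0$, yet planning well requires knowledge of $\theta$. Appendices A and B prove the theorems, and Appendix C proves the lemmas.

## 6 Discussion

Geometric discounting makes the information needed by a near-optimal plan available through near-optimal actions. Every other discount sequence loses this property in some MDP.

Several gaps remain. For heavy tails, our bounds on $R^\star$ can differ by a factor of up to $S^{1/3}$. For power laws with $1<a<3/2$, we only place the action regret between $T^{2/3}$ and $\widetilde O(T^{1/a})$. We prove sharp dependence on $\kappa$ only for the families in Theorem 3. Finally, Algorithm 1 is model-based and its burn-in is superlinear in $S$. It would be interesting to obtain the same rates with the memory and burn-in guarantees of Ji and Li (2023).

## A Proof of the Upper Bounds

### A.1 Upper bounds in Theorem 1

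Use uninterrupted mode with $w_k=1/(k+1)$. Then $c_j=1$, $\mathbb EL\lesssim\iota$, and $B_1\le\sqrt{mB_2}$.

A step outside commitments is eligible and costs $\varepsilon_t$. Every other step costs at most $H$. By Lemma 2, the expected regret is $\lesssim\mathcal E+\iota HpT$. Choose
$$p=\min\big\{1,\ (SAB_2/T)^{1/3}+(S^2AB_1/T)^{1/2}\big\}.$$
Using the trivial bound $HT$ when $p=1$, we obtain
$$R^\star(T)\lesssim\iota^2H\Big(T\Gamma_m+(SAB_2T^2)^{1/3}+\sqrt{S^2AB_1T}\Big).\tag{2}$$

**Part (ii).** Put $\nu=S^2A$ and $\Psi=\Psi_\nu(T)$. The term $k=1$ shows that $\Psi\gtrsim_d\min\{T,(\nu T^2)^{1/3}\}$. If $T<\nu$, the trivial bound suffices. Otherwise $\Psi\gtrsim_d(\nu T^2)^{1/3}\ge\nu$.

Let $m\ge1$ be least with $T\Gamma_m\le\nu m$. Then $m\le\lceil HT\rceil$, so $\iota\lesssim_d\log(SAT)$. For $1\le k<m$ we have $\nu k<T\Gamma_k$, and hence
$$\nu k\le(\nu k\Gamma_k^2T^2)^{1/3}\le\Psi .$$
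It follows that
$$T\Gamma_m\le\nu m\lesssim_d\Psi,\qquad \nu B_2T^2\le\nu H^2T^2+\sum_{1\le k<m}\frac{\Psi^3}k\lesssim_d\iota\Psi^3 .$$
Also $\nu B_1T\le\sqrt{\nu m}\sqrt{\nu B_2T^2}\lesssim_d\sqrt\iota\,\Psi^2$. Substitution into (2) proves the claim.

**Part (iii).** Let $m$ be least with $\Gamma_m\le T^{-1/3}$. Since $\Gamma_k^2$ is nonincreasing and summable, $k\Gamma_k^2\to0$. Thus $m=o(T^{2/3})$, $B_2\lesssim_d1$, and $B_1=o(T^{1/3})$. The last term in the parentheses of (2) is $o(T^{2/3})$, which proves the claim. ∎

### A.2 Proof of Theorem 2

Use interruptible mode. Let $m$ be least with $\Gamma_m\le1/T$, and let $w_k=d_k$ for $k<m$. Since $\Gamma_{k+1}\le(1-1/\bar H)\Gamma_k$, we have $m=\widetilde O(\bar H)$. Exchanging the order of summation gives
$$B_1=m+\Gamma_m/d_{m-1}\le m+\bar H,\qquad B_2\le HB_1 .$$

Steps outside commitments cost $\lesssim\mathcal E$ in total. For the other steps, we sum the three terms in the second inequality of Lemma 3.

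- A commitment started at $t$ is a rollout of $\hat\pi_t$ that stops no later than the independent time $L$. Gaps are nonnegative, so its expected sum of $\Delta_0$ is at most $\varepsilon_t+2\kappa H$ by Lemma 3. All commitments together contribute $\lesssim\mathcal E+\kappa HpT$.
- The term $P_{s_t,a_t}(V^\star-V^{\hat\pi_t})$ is the conditional mean of $(V^\star-V^{\hat\pi_t})(s_{t+1})$. The latter equals $\varepsilon_{t+1}$ unless an epoch ends. There are $O(SA\iota)$ epochs, so these terms contribute $\lesssim\mathcal E+HSA\iota\lesssim\mathcal E$. This is the role that slow switching plays in Ji and Li (2023).
- Since $\mathbb EL\le H$, the terms $2\kappa$ contribute at most $2\kappa HpT$.

The expected regret is therefore
$$\widetilde O\Big(\bar H\big(\sqrt{SAT/p}+S^2A/p+\kappa pT\big)\Big).$$
The theorem follows by taking
$$p=\min\Big\{\frac1{2m},\ \Big(\frac{SA}{\kappa^2T}\Big)^{1/3}+\Big(\frac{S^2A}{\kappa T}\Big)^{1/2}\Big\},$$
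with $p=1/(2m)$ when $\kappa=0$. ∎

## B Proof of the Lower Bounds

Fix a learner, and let $R$ be its expected regret averaged over $\theta$. In B.1 and B.5, $R$ denotes action regret. Unused states are unreachable. If every probe has $\Delta_0\ge g$, then $\mathbb EN\le R/g$. Consequently,
$$\text{either }\ R\ge\frac{gMK}{256\chi}\ \text{ or the conclusion of Lemma 4 holds.}\tag{3}$$

### B.1 Proof of Theorem 1(i)

**Step 1: a preference reversal.** Since $d$ is not geometric, there is $j\ge1$ with $d_{j+1}\ne d_1d_j$. The vectors $(1,d_j)$ and $(d_1,d_{j+1})$ are then linearly independent. Hence there are $u_0,\dots,u_j\in[-\frac12,\frac12]$ and $g\in(0,\frac14]$, depending only on $d$, with
$$\sum_{k=0}^jd_ku_k=2g,\qquad\sum_{k=0}^jd_{k+1}u_k=-2g .$$

**Step 2: the MDP.** Let $S\ge6j$ and $M=\lfloor S/6\rfloor$. There are states $x_i,y_i^+,y_i^-$ for $i\in[M]$, and three shared deterministic paths of $j$ states each. Play proceeds in rounds of $j+2$ steps.

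- A round starts at a uniformly random $x_i$, where the reward is $0$. Action 1 leads to $y_i^+$, and the other actions lead to $y_i^-$.
- At $y_i^\pm$, action 1 *quits*. It pays $\frac12+u_0$ and enters the path with rewards $\frac12+u_1,\dots,\frac12+u_j$.
- The other actions at $y_i^\pm$ are probes. They pay $\frac12$ and enter, with equal probabilities, the path with rewards $1,\frac12,\dots,\frac12$ or the path with rewards $0,\frac12,\dots,\frac12$.

Group $i$ has $K=2(A-1)$ probes. Its special probe enters the better path with probability $\frac12+\alpha$, where $\alpha\le g$. We may take $\chi=4\alpha^2$. The initial state is the last state of a path.

**Step 3: the gaps.** All choices reach the next round at the same time and with the same distribution, so continuation values cancel. At lag $0$, quitting beats every probe by at least $2g-\alpha d_1\ge g$. At lag $1$, every probe beats quitting by at least $2g$. Therefore, at $x_i$, choosing the side without the special probe has $\Delta_0=\alpha d_2$.

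**Step 4: testing.** Fix a round. Let $G_i$ be the set of probes on the side that the learner would choose if this round began at $x_i$. The actual index is uniform and independent of the past and of $\theta$. If the conclusion of Lemma 4 holds, the round costs at least $\alpha d_2/4$ in expectation.

At least $(T-1)/(j+2)$ rounds begin, so (3) gives
$$R\gtrsim_d\min\{\alpha T,\ SA/\alpha^2\}.$$
Take $\alpha=g\min\{1,(SA/T)^{1/3}\}$. ∎

The last claim of Section 4 follows by applying Lemma 4 directly, with $\alpha$ a small multiple of $g\min\{1,\sqrt{SA/N}\}$.

### B.2 A common family of instances

There are states $y_1,\dots,y_M$ and $o$, with $M=S-1$. To *return* means to move to a uniformly random $y_i$. Let $q,\alpha\le\frac18$.

- At $y_i$, action 1 is *safe*. It pays $r_{\rm s}$ and returns.
- The other $K=A-1$ actions at $y_i$ are probes. They pay $r_{\rm p}$, move to $o$ with probability $q$, and otherwise return. The special probe uses $q'=(1\pm\alpha)q$ instead, with a sign chosen below.
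- At $o$, every action pays $r_o$, returns with probability $q$, and otherwise stays.

The relevant KL divergence is at most $(q-q')^2/(q'(1-q'))$, so we may take $\chi=2q\alpha^2$.

By symmetry, $\delta_k=V_k^\star(o)-V_k^\star(y_i)$ does not depend on $i$. Up to a common term, the lag-$k$ values of the safe action, an ordinary probe and the special probe are
$$d_kr_{\rm s},\qquad d_kr_{\rm p}+q\delta_{k+1},\qquad d_kr_{\rm p}+q'\delta_{k+1}.\tag{4}$$
Writing $\mu_k$ for their maximum, we have
$$\delta_k=d_kr_o+(1-q)\delta_{k+1}-\mu_k,\qquad\delta_k\to0 .\tag{5}$$

Suppose that $J$ is a finite set of lags $k\ge1/(16q)$ at which every non-special action at each $y_i$ has gap at least $\eta$.

Under any plan and from any state, $\omega_k=\mathbb P(\tilde s_k\ne o)$ satisfies $\omega_{k+1}\ge q+(1-3q)\omega_k$. Hence $\omega_k\ge\frac13(1-(1-3q)^k)\gtrsim1$ on $J$, and each $y_i$ has probability $\omega_k/M$.

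Given $\pi_t$, form a guess for $\theta_i$ by drawing $k$ uniformly from $J$ and then an action from $\pi_t^k(y_i)$. The safe action gives the empty guess. By (1), the conclusion of Lemma 4 implies that step $t$ costs $\gtrsim\eta|J|$ in expectation. Using (3), and separately $N\le T$, we obtain
$$R\gtrsim\min\Big\{\eta|J|T,\ \frac{gSA}{q\alpha^2}\Big\}\quad\text{if every probe has }\Delta_0\ge g,\tag{6}$$
$$R\gtrsim\eta|J|T\quad\text{if }T\le\frac{MK}{512q\alpha^2}.\tag{7}$$

### B.3 Proof of Theorem 3(i) and (ii)

**Receding horizon.** Take $q=1/(8H)$, $q'=(1-\alpha)q$, $r_{\rm s}=\frac{15}{16}$, $r_{\rm p}=1$ and $r_o=0$. Backward induction in (5), from $\delta_H=0$, gives $\delta_k\le0$ and
$$1+(1-2q)|\delta_{k+1}|\le|\delta_k|\le1+|\delta_{k+1}|\qquad(k<H).$$
Thus $\frac34(H-k)\le|\delta_k|\le H-k$.

By (4), every probe has $\Delta_0\ge q'|\delta_1|-\frac1{16}\ge\frac1{128}$. Let $J$ consist of the integers in $[5H/8,3H/4]$. At these lags, the safe action has gap at least $\frac1{16}-\frac3{64}$, and an ordinary probe has gap $\alpha q|\delta_{k+1}|\gtrsim\alpha$. So we may take $\eta|J|\gtrsim\alpha H$.

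Apply (6) with $\alpha=\frac18(SA/T)^{1/3}$. Apply (7) with $\alpha$ a small multiple of $\sqrt{SAH/T}$. These give the two terms in part (i).

**Quasi-hyperbolic weights.** Take $q=1/\bar H$, $q'=(1+\alpha)q$, $r_{\rm p}=0$, $r_o=1$ and $r_{\rm s}=\rho$, where
$$D=\frac1{1-\gamma+\gamma(q+q')},\qquad\rho=\gamma qD\in\Big[\frac14,\frac12\Big].$$
For $k\ge1$, the sequence $\delta_k=d_kD$ solves (5). It is the only solution tending to zero, because the right side of (5) is 1-Lipschitz in $\delta_{k+1}$.

The values in (4) are therefore $d_k\rho,\ d_k\rho,\ (1+\alpha)d_k\rho$ at lags $k\ge1$. At lag $0$ they are $\rho,\ \beta\rho,\ (1+\alpha)\beta\rho$. With $J$ the integers in $[\bar H,2\bar H]$, we get $\eta|J|\gtrsim\alpha\bar H$. As before, (7) gives the term $\sqrt{SA\bar H^3T}$.

If $(1-\beta)^2T<SA$, this term dominates the other one. Otherwise take
$$\alpha=\tfrac18\big((1-\beta)SA/T\big)^{1/3}\le(1-\beta)/8 .$$
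Every probe then has $\Delta_0\ge\rho(1-\beta-\alpha)\gtrsim1-\beta$, and (6) gives the second term. ∎

### B.4 Lower bound in Theorem 1(ii)

Put $f(k,x)=\min\{Tx,(SAkx^2T^2)^{1/3}\}$. Let $\Phi$ be the maximum of $f(h,hd_h)$ over $h\in\{1,3,9,\dots\}$. It is attained because $hd_h\to0$.

**Step 1: $R^\star\gtrsim_d\Phi$.** Let $h$ be a maximizer. If $h<1152H$, the claim follows from part (i). Otherwise write $h=3l$. Then $d_l\le6d_h$, since otherwise both terms of $f(l,ld_l)$ would exceed the corresponding terms of $f(h,hd_h)$.

Use B.2 with $q=1/l$, $q'=(1+\alpha)q$, $r_{\rm p}=0$, $r_o=1$ and $r_{\rm s}=\frac1{96}$. Equation (5) gives $\delta_k\ge\min\{0,\delta_{k+1}\}$, so all $\delta_k$ are nonnegative. It then gives
$$\delta_k\ge\tfrac12d_k+(1-3q)\delta_{k+1}.$$
Iterating $l$ times shows that $\delta_k\ge ld_h/8$ for $k\le2l$.

On $J=\{l,\dots,2l-1\}$, we thus have $q\delta_{k+1}\ge d_h/8$ and $d_kr_{\rm s}\le d_h/16$. By (4), we may take $\eta=\alpha d_h/8$. Every probe has $\Delta_0\ge\frac1{96}-2qH\ge\frac1{192}$. Now (6) gives
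$$R\gtrsim\min\{\alpha hd_hT,\ SAh/\alpha^2\}.$$
Taking $\alpha=\frac18\min\{1,(SA/(Td_h))^{1/3}\}$ yields $R\gtrsim\Phi$.

**Step 2: $R^\star\ge T\Gamma_T/16$.** Take an initial state $y$ with reward $0$, and two absorbing states with rewards $1$ and $0$. Every action leaves $y$ with probability $1/(2T)$. One uniformly random action leaves to the rewarding state, and the others leave to the unrewarding one.

At each step $t\le T$, the learner is still at $y$ with probability at least $\frac12$. On that event, its history is independent of the good action. At each lag $k<T$, its plan is at $y$ with probability at least $\frac12$, and then chooses a wrong action with probability at least $\frac12$. A wrong action has gap $\Gamma_{k+1}/(2T)\ge\Gamma_T/(2T)$. Summing in (1) proves the claim.

**Step 3: combining the scales.** For every $k\ge1$,
$$\Gamma_k\le\Gamma_T+\sum_h2hd_h,$$
where $h$ ranges over powers of three in $(k/3,T]$. The function $f$ is increasing in both arguments and subadditive in the second. Also $f(3h,2hd_h)\le3\Phi$. Hence $\Psi_{SA}(T)\lesssim T\Gamma_T+\Phi\log T$, and Steps 1 and 2 finish the proof. ∎

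### B.5 Proof of Theorem 3(iii)

**Step 1: a preliminary MDP.** Put $M=\lfloor S/12\rfloor$, $q=1/(24H)$ and $\alpha=\frac18(SA/T)^{1/3}\le H^{-2}$. The states are $z$, $o$, and $x_i,y_i^\pm$ for $i\in[M]$. Rewards are $\frac34$ at $o$ and $\frac12$ elsewhere.

- The initial state $z$ leads to a uniformly random $x_i$. There the learner chooses $y_i^+$ or $y_i^-$ as in B.1.
- At $y_i^\pm$, action 1 quits to $z$. The other actions are probes, which move to $o$ with probability $q$ and otherwise stay. The special probe uses $(1+\alpha)q$.
- State $o$ moves to $z$ with probability $q$ and otherwise stays.

Here $K=2(A-1)$ and $\chi=2q\alpha^2$. Let $U_h$ be the optimal $h$-step value, and let $v_h$ be its value on a side containing a special probe. Neither $v_h$ nor $U_h(z)$ depends on $\theta$.

From a state $y_i^\pm$, the chance of being at $o$ at any given lag below $H$ is at most $2qH=\frac1{12}$. From $o$, it is at least $\frac{23}{24}$. Consequently,
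$$v_H-v_{H-3}\le\tfrac32+\tfrac1{16},\qquad e_h:=q\big(U_{h-1}(o)-v_{h-1}\big)\gtrsim1\quad(H/2\le h\le H).\tag{8}$$

On the special side, with $h$ steps left in this range, the special probe is worth $\frac12+v_{h-1}+(1+\alpha)e_h$. Quitting is worth $\frac32+v_{h-3}\le\frac12+v_{h-1}$. Thus quitting has gap at least $e_h$, and an ordinary probe has gap at least $\alpha e_h$.

Any strategy from the other side can be copied from the special side, using only ordinary probes until it first leaves. Unless it jumps to $o$, which has probability at most $qH$, it either quits or plays ordinary probes throughout its first $\lfloor H/2\rfloor$ steps. By (1), the two sides differ in $U_{H-1}$ by $\gtrsim\min\{1,\alpha H\}=\alpha H$.

**Step 2: making probes costly.** Replace one action at $z$ by a *detour*, a deterministic route of $H$ steps back to $z$. Choose its rewards so that the first $h$ of them sum to
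$$U_h(z)+\tfrac18\quad\text{if }h=H-1,\qquad U_h(z)-\tfrac18\quad\text{for the other }h\in[H].$$
The increments of $U_h(z)$ lie in $[\frac12,\frac34]$, so these rewards lie in $[0,1]$. The MDP has $3M+H+1\le S$ states.

By induction on $h$, the optimal $h$-step values at the old states are unchanged for $h\le H-2$. The $(H-1)$-step value changes only at $z$, where it rises by $\frac18$. Hence the gaps at lag $0$ are as follows.

- The detour has gap $\frac18$.
- Quitting is worth $\frac32+v_{H-3}+\frac18$, while a probe is worth at most $v_H$. By (8), every probe has gap at least $\frac1{16}$.
- The wrong side at $x_i$ still has gap $\gtrsim\alpha H$.

**Step 3: counting decisions.** Since $T\ge SAH^6$, we are done if $R>T/(224H)$. By (3), we are also done unless the conclusion of Lemma 4 holds. So assume that $R\le T/(224H)$ and that this conclusion holds.

The expected number of steps spent probing, at $o$, or on detours is at most
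$$3\,\mathbb EN+8HR\le48R+8HR\le14HR\le T/16 .$$
With probability at least $\frac78$, these steps number at most $T/2$. At most three other steps occur per visit to $\{x_i\}$, apart from one initial step. On that event there are at least $T/8$ such visits.

For each $j\le T/8$, define guesses for the $j$th visit as in B.1, arbitrarily if it never occurs. With probability at least $\frac14-\frac18$, this visit occurs and the learner chooses the wrong side. Therefore $R\gtrsim\alpha HT$. ∎

## C Proof of the Lemmas

### C.1 Proof of Lemma 1

**Step 1: concentration.** Regard the transitions from each pair as an i.i.d. sequence drawn in advance. Write $\ell=\iota/n(s,a)$. We apply Bernstein's inequality and its empirical version (Maurer and Pontil, 2009, Theorem 4), with a union bound over pairs, sample sizes, lags and next states. With probability at least $1-1/T$, in every epoch up to time $T$,
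$$|(\widehat P-P)V_{k+1}^\star|\lesssim\sqrt{\ell\min\{\mathrm{Var}(V_{k+1}^\star),\widehat{\mathrm{Var}}(V_{k+1}^\star)\}}+\ell\Gamma_k,\tag{9}$$
$$|\widehat P(s')-P(s')|\lesssim\sqrt{\ell P(s')}+\ell .$$
Both bounds are trivial when $n(s,a)=1$. The rest of the proof is deterministic given these inequalities.

For every $f\in[0,\Gamma_k]^S$, centering $f$ at $Pf$ and using the second inequality gives
$$|(\widehat P-P)f|\lesssim\sqrt{S\ell\,\mathrm{Var}(f)}+S\ell\Gamma_k,\qquad\widehat{\mathrm{Var}}(f)\lesssim\mathrm{Var}(f)+S\ell\Gamma_k^2 .\tag{10}$$

**Step 2: optimism.** The bonus lies between the maximum and the sum of $\sqrt{2c_b\ell\,\widehat{\mathrm{Var}}(f)}$ and $c_b\ell\Gamma_k$. For $\lambda\le1/\Gamma_k$, the derivative of $\widehat Pf+\frac\lambda2\widehat{\mathrm{Var}}(f)$ in the coordinate $f(s')$ is
$$\widehat P(s')\big(1+\lambda(f(s')-\widehat Pf)\big)\ge0 .$$
So $f\mapsto\widehat Pf+b_k(s,a,f)$ is monotone on $[0,\Gamma_k]^S$. Backward induction and (9) give $D_k:=\overline V_k-V_k^\star\in[0,\Gamma_k]^S$.

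**Step 3: residuals.** Consider the rollout defining $W=W_t$. Write $P_k,\mathrm{Var}_k,\ell_k,r_k$ for the quantities at $(\tilde s_k,\tilde a_k)$. By (9), (10) and the upper bound on the bonus,
$$\overline V_k(\tilde s_k)-d_kr_k-P_k\overline V_{k+1}\le e_k,$$
where, for an absolute constant $C$,
$$e_k=C\Big(\sqrt{\ell_k\mathrm{Var}_k(V_{k+1}^\star)}+\sqrt{S\ell_k\mathrm{Var}_k(D_{k+1})}+S\ell_k\Gamma_k\Big).$$
Since gaps are nonnegative, also $D_k(\tilde s_k)-P_kD_{k+1}\le e_k$. Telescoping up to the stopping time $\sigma$ gives
$$\varepsilon_t\le Z:=\mathbb E\Big[\Gamma_\sigma+\sum_{k<\sigma}e_k\Big].$$
We have $1/w_k=\sum_{j\le k}c_j$, so $\Gamma_k\le B_1w_k$ for $k<m$. If $\sigma<m$, then $\xi_{\sigma-1}\ge1$. Hence $\mathbb E\Gamma_\sigma\le\Gamma_m+B_1W$.

**Step 4: weighted total variance.** Suppose that $f_k\in[0,\Gamma_k]^S$ and $g_k\ge\max\{0,f_k(\tilde s_k)-P_kf_{k+1}\}$. Then
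$$\mathrm{Var}_k(f_{k+1})\le P_kf_{k+1}^2-f_k(\tilde s_k)^2+2\Gamma_kg_k .$$
Summing from lag $j$ gives
$$\mathbb E\sum_{j\le k<\sigma}\mathrm{Var}_k(f_{k+1})\le2\Gamma_j\,\mathbb E\Big[\mathbf 1\{\sigma>j\}\Big(f_\sigma(\tilde s_\sigma)+\sum_{j\le k<\sigma}g_k\Big)\Big].$$
For $f_k=V_k^\star$, take $g_k=V_k^\star(\tilde s_k)-P_kV_{k+1}^\star\ge0$. The expectation on the right telescopes and is at most $\Gamma_j$. For $f_k=D_k$, take $g_k=e_k$. That expectation is then at most $Z$.

Multiplying by $c_j$ and summing over $j$ yields
$$\mathbb E\sum_{k<\sigma}\frac{\mathrm{Var}_k(V_{k+1}^\star)}{w_k}\le2B_2,\qquad\mathbb E\sum_{k<\sigma}\frac{\mathrm{Var}_k(D_{k+1})}{w_k}\le2B_1Z .$$
Since $\mathbb E\sum_{k<\sigma}w_k\ell_k\le\iota W$, Cauchy–Schwarz gives
$$Z\lesssim\Gamma_m+\sqrt{\iota B_2W}+\sqrt{\iota SB_1WZ}+\iota SB_1W .$$
Solving for $Z$ proves the lemma. ∎

### C.2 Proof of Lemma 2

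Continue the algorithm until step $T+m$. On the $j$th visit to a pair, $n(s,a)\ge j/2$. Each pair ends $O(\iota)$ epochs. The total charge is therefore $O(SA\iota)$ on every trajectory.

Couple a commitment started at $t$ with the rollout defining $W_t$. Given that rollout, the commitment executes its step $k<\sigma$ with probability $w_k$ in uninterrupted mode. In interruptible mode, this probability is $w_k(1-p)^k\ge w_k/2$. So the commitment has expected charge at least $W_t/2$.

Commitments occupy disjoint steps, and each eligible step starts one with probability $p$. Hence
$$\mathbb E\sum_{t\le T\ \mathrm{eligible}}W_t\lesssim SA\iota/p .$$
Now sum Lemma 1 and apply Cauchy–Schwarz. The failure event of Lemma 1 contributes at most $H\le B_1$. ∎

### C.3 Proof of Lemma 3

Let $\gamma$ attain the minimum defining $\kappa$. Let $J^\pi(s)=\mathbb E\sum_kd_{k+1}r(\tilde s_k,\tilde a_k)$. Then $|J^\pi-\gamma V^\pi|\le\kappa$ for every plan, and maximizing over plans gives $|V_1^\star-\gamma V^\star|\le\kappa$. In particular,
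$$\Delta_0(s,a)\le V^\star(s)-r(s,a)-\gamma P_{s,a}V^\star+\kappa .$$
Multiply by $d_k$ and sum along the trajectory of $\pi$:
$$\mathbb E\sum_kd_k\Delta_0(\tilde s_k,\tilde a_k)\le V^\star(s)-V^\pi(s)+\sum_k(d_{k+1}-\gamma d_k)\,\mathbb EV^\star(\tilde s_{k+1})+\kappa H .$$
The remaining sum is at most $\kappa H$, which proves the first inequality.

For the second, note that
$$V^\star(s)-V^{\pi'}(s)=\Delta_0(s,a)+P_{s,a}(V_1^\star-J^\pi),$$
and that $V_1^\star-J^\pi\le\gamma(V^\star-V^\pi)+2\kappa$. ∎

### C.4 Proof of Lemma 4

Put $N_0=K/(32\chi)$, and let $N_i$ count the probes played in group $i$. Fix $i$ and condition on the other coordinates of $\theta$. Stop the interaction at time $T$, or just before $N_i$ would exceed $N_0$.

Let $\mathbb P_b$ be the law of this stopped experiment when $\theta_i=b$. Let $\mathbb P_0$ be its law when group $i$ is unchanged. The chain rule gives
$$\sum_{b=1}^K\mathrm{KL}(\mathbb P_0\|\mathbb P_b)\le N_0\chi .$$
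The event $E_b=\{N_i\le N_0,\ b\in G_i\}$ is determined by the stopped experiment and the independent randomness. Moreover, $\sum_b\mathbb P_0(E_b)\le K/2$. By Pinsker's and Jensen's inequalities,
$$\frac1K\sum_b\mathbb P_b(E_b)\le\frac12+\sqrt{\frac{N_0\chi}{2K}}=\frac58 .$$
Finally, Markov's inequality gives
$$\frac1M\sum_i\mathbb P(N_i>N_0)\le\frac{\mathbb EN}{MN_0}\le\frac18 .$$
The average probability that $\theta_i\in G_i$ is therefore at most $\frac34$. ∎
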